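# Picard Iterations and the Cost of the Horizon for McKean–Vlasov FBSDEs With Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to the constant in the exponent, how many forward–backward sweeps are needed to solve a fully coupled McKean–Vlasov forward–backward stochastic differential equation (MV-FBSDE) with common noise on a horizon $T$. The coefficients and the decoupling field are Lipschitz, and neither monotonicity nor ellipticity is assumed. The answer for accuracy $\varepsilon$ is $e^{\Theta(T)}\log(1/\varepsilon)$. For the upper bound, we modify the soft update in the elicitability scheme of Antunes, Saporito and Jaimungal and remove the uncontrolled boundary terms from their error bounds. The lower bound holds for all randomized algorithms that evaluate the coefficients and their derivatives. For separable systems, the upper and lower exponents differ by a factor $\sqrt2$. We also construct smooth systems of dimension $O(T)$ on which every such algorithm needs exponentially many evaluations to find $Y_0$ within $1/4$.

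## 1. Introduction

MV-FBSDEs describe equilibria of mean-field games and optimizers of mean-field control problems [CD18]. Their coefficients depend on the law of the state, which is a conditional law when there is common noise. A natural numerical strategy is to repeat a *sweep*: simulate the forward equation, update the law, and regress the backward equation. On long horizons, this iteration may diverge even when the equation is well posed.

Antunes, Saporito and Jaimungal [ASJ25] implement the sweep through elicitability and neural networks. Their main estimate, on a partition into $N$ intervals of length $h$, is

$$
\mathbb E\sup_{t\le T}|X^k_t-X^\star_t|^2\le\lambda(h)^k\sum_i\mathcal E^0_i+\sum_{j=1}^k\lambda(h)^{k-j}\big(\Gamma D^j+\Gamma^2h\,\mathcal T^{j-1}\big).
$$

Here $D^j$ and $\mathcal T^j$ are the errors of the iterates themselves at the partition points. They are not estimated, so the inequality does not imply convergence. Section 2.1 shows that they can grow geometrically.

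We replace this estimate by upper and lower bounds of the same form.

1. **Upper bound.** With suitable soft updates, $Ce^{\gamma T}\log(1/\varepsilon)$ sweeps give accuracy $\varepsilon$, where $C$ and $\gamma$ depend only on Lipschitz constants (Theorem 3 and Corollary 4). Solver errors are forgotten geometrically (Theorem 6). For separable systems, any $\gamma>2\sqrt2\,L_yL_0$ works, where $L_y$ and $L_0$ are the Lipschitz constants of the drift and the decoupling field.
2. **Lower bound.** For separable systems with $L_y=L_0=1$, every randomized algorithm needs at least $\sinh(2T)\log\frac1{2\varepsilon}-1$ rounds of evaluations in high dimension (Theorem 9).
3. **Lower bound in moderate dimension.** At least $2^{\lfloor T/4\rfloor}$ rounds are needed already in dimension $O(T)$, for smooth coefficients and fixed accuracy (Theorem 10). Hence no method has cost polynomial in the dimension and the horizon on this class.

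We also remove the error floor of [ASJ25, §3.4] for the quantile model studied there.

### 1.1. Related literature

The closest convergence result is that of Chassagneux, Crisan and Delarue [CCD19]. They treat arbitrary horizons, assuming a classical solution of the master equation, no common noise, and a drift independent of $Z$. Their scheme nests $J$ Picard iterations on each of $N$ levels. It makes $O(J^N)$ local solves, which corresponds to $(\log(1/\varepsilon))^N$ with $N$ proportional to $T$. We borrow their idea of measuring an iterate against the decoupling field at its own state. Propagating short-time estimates through that field goes back to [Del02].

Bender and Zhang [BZ08] obtain geometric rates under weak coupling or monotonicity. Meynard [Mey26] obtains them for mean-field systems with common noise under strong monotonicity. See also [MO26] for displacement monotone games and [HJLZ25] for a signature-based scheme. The a posteriori estimates of [RSZ20, BF26] certify a given approximation but do not bound the work of finding one. Stabilizing an iteration by widely separated step sizes is an old idea, found in [FF58] for matrices and in [Bor97] for stochastic approximation.

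Our lower bounds use random hidden directions, as in [Nem94, CDHS20]. Theorem 9 embeds a shift-type hard instance for contractions (compare [PR22]) in a forward–backward system. The doubling in Theorem 10 is inspired by pebbling constructions for search problems [Ben89, HY17, FGMS20]. The additional difficulty here is to keep the decoupling field Lipschitz with a constant independent of $T$.

Section 2 states the problem and the method. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Problem Formulation

Let $W$ and $W^0$ be independent Brownian motions, the idiosyncratic and the common noise, and let $\mathcal G_0$ be a $\sigma$-algebra independent of $\mathbf W=(W,W^0)$. We write:

- $\mathcal F^0$ for the augmented filtration of $W^0$, and $\mathcal G$ for that of $\mathcal G_0$ and $\mathbf W$;
- $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ for the norm of $\mathbb L^2(\Omega)$.

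For $\xi\in\mathbb L^2[\mathcal G_0]$ with values in $\mathbb R^\ell$, consider

$$
\begin{aligned}
dX_t&=\mu(t,X_t,Y_t,Z_t,S_t)\,dt+\Sigma(t,X_t,Y_t,Z_t,S_t)\,d\mathbf W_t,& X_0&=\xi,\\
dY_t&=-f(t,X_t,Y_t,Z_t,S_t)\,dt+Z_t\,d\mathbf W_t,& Y_T&=G(X_T,S_T),
\end{aligned}\tag{1}
$$

where $S_t=\mathcal S(\mathcal L(X_t\mid\mathcal F^0_t))$ for a statistic $\mathcal S:\mathcal P_2(\mathbb R^\ell)\to\mathbb R^p$. The matrices $\Sigma$ and $Z$ collect the integrands for both noises. Solutions are $\mathcal G$-adapted, with $\mathbb E[\sup_t(|X_t|^2+|Y_t|^2)+\int_0^T|Z_t|^2dt]<\infty$.

**Assumption 1 (Lipschitz data).** The coefficients are Borel and are bounded in $t$ at $(x,y,z,s)=0$. For some $L\ge1$, the functions $\mu,f,G$ are $L$-Lipschitz in each of $x,y,z,s$. The function $\Sigma$ is $L$-Lipschitz in each of $x,y,s$ and $L_z$-Lipschitz in $z$. The statistic is $L_{\mathcal S}$-Lipschitz for the Wasserstein distance $\mathcal W_2$.

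**Assumption 2 (Lipschitz decoupling field).** There are $L_0$-Lipschitz maps $\mathcal U_t:\mathbb L^2[\mathcal G_t]\to\mathbb L^2[\mathcal G_t]$, with $L_0>0$ and $L_0L_z<1$, having the following property. For every $t\le T$ and $\zeta\in\mathbb L^2[\mathcal G_t]$, system (1) on $[t,T]$ with $X_t=\zeta$ has a solution such that $Y_u=\mathcal U_u(X_u)$ for all $u\in[t,T]$.

In [ASJ25] the volatility depends only on $(t,x)$, so $L_z=0$. In that case Assumption 2 holds whenever (1) is uniquely solvable from every $(t,\zeta)$ and $\zeta\mapsto Y_t$ is uniformly Lipschitz.

For adapted $X$ and $X'$, conditioning on $\mathcal F^0_t$ or on $\mathcal F^0_T$ gives the same law of $(X_t,X'_t)$. This law is a coupling of the two conditional laws, so

$$
|S_t-S'_t|^2\le L_{\mathcal S}^2\,\mathbb E\big[|X_t-X'_t|^2\mid\mathcal F^0_T\big].\tag{2}
$$

**Remark.** The corresponding hypothesis in [ASJ25] involves only deterministic initial states. It is weaker than ours, but it does not ensure uniqueness. Take $T=1$, $\mu=y$, $\Sigma=f=0$ and

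$$Y_1=\mathbb E\big[|X_1|\mid\mathcal F^0_1\big]-\big|\mathbb E[X_1\mid\mathcal F^0_1]\big|.$$

From a deterministic state, $X$ is $\mathcal F^0$-adapted and so $Y=0$. If $\xi$ is uniform on $\{-2,0\}$, every constant $Y\in[0,1]$ gives a solution. Proposition 5 shows that a Lipschitz field on random initial states is necessary for uniform convergence.

### 2.1. Proposed method

Let $\mathbb H$ be the space of progressively measurable triples $\Psi=(Y,Z,S)$ with $\|\Psi\|_{\mathbb H}^2=\mathbb E\int_0^T|\Psi_t|^2dt<\infty$. The sweep of [ASJ25] is the map $\Phi\Psi=(\widehat Y,\widehat Z,\widehat S)$ defined by three steps.

(i) Solve the forward equation with the input $\Psi$ frozen, obtaining $X=X[\Psi]$.

(ii) Set $\widehat S_t=\mathcal S(\mathcal L(X_t\mid\mathcal F^0_t))$.

(iii) Obtain $(\widehat Y,\widehat Z)$, by conditional expectation and martingale representation, from
$$\widehat Y_t=G(X_T,\widehat S_T)+\int_t^Tf(u,X_u,Y_u,Z_u,\widehat S_u)\,du-\int_t^T\widehat Z_u\,d\mathbf W_u.$$

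For elicitable $\mathcal S$, steps (ii) and (iii) are carried out by minimizing scores. The fixed points of $\Phi$ are the solutions of (1). We iterate

$$
\Psi^{k+1}_t=\Psi^k_t+\theta(t)\big((\Phi\Psi^k)_t-\Psi^k_t\big),\tag{3}
$$

with a deterministic weight $\theta$ that increases geometrically in $t$ and is specified in (8).

A weight independent of $t$ does not suffice. Identify $\mathbb R^2$ with $\mathbb C$. Take $\mu=y$, $f=0$, $\Sigma$ constant, $T>2$, and $G(x)=gx$ with $g=(1+\mathrm i)/2$. Itô's formula shows that $\mathcal U_t(\zeta)=\zeta/(1-\mathrm i-T+t)$ satisfies Assumption 2 with $L_0=1$. With scalar weights $\theta_k\ge0$, the mean error $m_k=\mathbb E[X[\Psi^k]_T-X^\star_T]$ obeys

$$m_{k+1}=\big(1+\theta_k(gT-1)\big)m_k.$$

Thus $|m_k|$ never decreases, and it grows geometrically for a constant positive weight unless $m_0=0$.

Damping $X$ as well, with the coefficient $\delta<1$ of [ASJ25], does not help. The mean errors of $X_T$ and $\int_0^TY\,dt$ then evolve by a matrix with determinant $\delta^2$ and trace $2\delta+(1-\delta)^2gT$. The trace has real part above $1+\delta^2$, so one eigenvalue has modulus above $1$.

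## 3. Error Bound Analysis

Let $(X^\star,\Psi^\star)$ be the solution from $(0,\xi)$ given by Assumption 2. Put $h=T/N$, $t_i=ih$ and $I_i=[t_i,t_{i+1}]$, and assume $u:=Lh^{1/4}\le1/4$.

We call (1) *separable* if $\mu=\mu(t,y)$, $\Sigma=\Sigma(t)$ and $f=f(t,x,s)$. This is the form of the Pontryagin system for a separable Hamiltonian with additive noise. We then write $L_y$ for the Lipschitz constant of $\mu$, and we note that $\Phi\Psi$ depends only on $Y$.

We treat the general and separable cases together, using the following Hilbert seminorms and constants.

| | General case | Separable case |
|---|---|---|
| $\lvert\Psi\rvert_i^2$ | $\mathbb E\int_{I_i}\big(h^{-1/2}\lvert Y\rvert^2+\lvert Z\rvert^2+h^{-1/2}\lvert S\rvert^2\big)dt$ | $h^{-1}\mathbb E\int_{I_i}\lvert Y\rvert^2dt$ |
| $\Gamma$ | $2$ | $1$ |
| $a$ | $(L_z+5u)/(1-2u)$ | $L_yh$ |
| $c_1$ | $L(1+L_{\mathcal S})h$ | $L(1+L_{\mathcal S})h$ |
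| $c_2$ | $2u$ | $0$ |
| $c_3^2$ | $1+\sqrt h\,(1+L_{\mathcal S}^2/L_0^2)$ | $1$ |

Set

$$\lambda=\lambda(h):=c_3\big((L_0+c_1)a+c_2\big).$$

This is nondecreasing in $h$. As $h\downarrow0$, it tends to $L_0L_z<1$ in the general case and to $0$ in the separable case.

### 3.1. Local error bound

We compare an input $\Psi$ with exact solutions restarted from its own forward state. On $I_i$, let $\mathcal R\Psi$ be the triple $(Y,Z,S)$ of the solution given by Assumption 2 from $(t_i,X[\Psi]_{t_i})$. The map $\mathcal R$ is used only in the analysis.

**Lemma 1 (Local bounds without boundary terms).** Let Assumptions 1–2 hold and let $\lambda<1$. Then $\mathcal R$ is well defined, $\mathcal R\Psi^\star=\Psi^\star$, and for all $\Psi,\Psi'\in\mathbb H$ and $0\le i<N$,

$$|\Phi\Psi-\mathcal R\Psi|_i\le\lambda\sum_{j\ge i}|\Psi-\mathcal R\Psi|_j,\tag{4}$$

$$|\mathcal R\Psi-\mathcal R\Psi'|_i\le\frac{\lambda}{1-\lambda}\sum_{j<i}\Gamma^{i-j}|\Psi-\Psi'|_j.\tag{5}$$

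*Proof.* Let $X,X'$ solve the forward equation on $I_i$ with inputs $\Psi,\Psi'$. Write $\Delta$ for differences, $x=\sup_{t\in I_i}\|\Delta X_t\|$ and $d=|\Delta\Psi|_i$.

*Forward step.* In the general case, the drift contributes at most

$$Lhx+L\sqrt h\,(2h^{1/4}+1)d\le ux+3ud$$

to $\|\Delta X_t\|$. By Itô's isometry, the volatility contributes at most $ux+(2u+L_z)d$. In the separable case, only the drift contributes, by at most $L_yhd$. In both cases,

$$x\le\Gamma\|\Delta X_{t_i}\|+ad.\tag{6}$$

*Backward step.* Apply (ii)–(iii) on $I_i$, with values at $t_{i+1}$ that satisfy $\|\Delta\widehat Y_{t_{i+1}}\|\le r+L_0x$ for some $r\ge0$. By (2) and Cauchy–Schwarz, $\int_{I_i}\|\Delta f\|\,dt\le c_1x+c_2d$. Put

$$Q=r+(L_0+c_1)x+c_2d.$$

Then $\|\Delta\widehat Y_t\|\le Q$ on $I_i$. The integral $\int_{I_i}\Delta\widehat Z\,d\mathbf W$ equals $\Delta\widehat Y_{t_{i+1}}+\int_{I_i}\Delta f\,dt$ minus its conditional expectation given $\mathcal G_{t_i}$, so its norm is at most $Q$. Finally, $\|\Delta\widehat S_t\|\le L_{\mathcal S}x\le L_{\mathcal S}Q/L_0$. Hence

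$$\|\Delta\widehat Y_{t_i}\|\le Q,\qquad|\Delta\widehat\Psi|_i\le c_3Q.\tag{7}$$

*Proof of (5).* Consider two solutions given by Assumption 2, from $(t_i,\zeta)$ and $(t_i,\zeta')$. Their outputs equal their inputs, and (7) applies with $r=0$. Together with (6), it gives

$$d\le c_3(L_0+c_1)\Gamma\|\zeta-\zeta'\|+\lambda d.$$

If $\zeta=\zeta'$, then $d=x=Q=0$, so the solutions agree on $I_i$. Thus $\mathcal R$ is well defined and fixes $\Psi^\star$.

For arbitrary $\Psi,\Psi'$, iterating (6) gives

$$\|X[\Psi]_{t_i}-X[\Psi']_{t_i}\|\le a\sum_{j<i}\Gamma^{i-1-j}|\Psi-\Psi'|_j.$$

Take these two states as $\zeta,\zeta'$. Since $c_3(L_0+c_1)a\le\lambda$, we obtain (5).

*Proof of (4).* Let $X=X[\Psi]$, $e_i=|\Psi-\mathcal R\Psi|_i$ and $r_i=\|\widehat Y_{t_i}-\mathcal U_{t_i}(X_{t_i})\|$. The terminal condition gives $r_N=0$.

On $I_i$, compare the sweep with the solution restarted from $X_{t_i}$. By (6), $x\le ae_i$. Since $\mathcal U_{t_{i+1}}$ is $L_0$-Lipschitz, (7) applies with $r=r_{i+1}$, and $Q\le r_{i+1}+\lambda e_i/c_3$. The first inequality of (7) reads $r_i\le Q$. Backward induction yields $c_3Q\le\lambda\sum_{j\ge i}e_j$, and the second inequality of (7) gives (4). ∎

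### 3.2. Global error bound

For $\omega>1$ and $\beta>\Gamma\omega$, set

$$A=\frac{\lambda\omega}{\omega-1},\qquad B=\frac{\lambda}{1-\lambda}\cdot\frac{\Gamma\omega}{\beta-\Gamma\omega}.$$

We call $(h,\omega,\beta,\kappa)$ *admissible* if $\lambda<1$ and $0<\kappa\le1-A^2-B^2$. Admissible parameters always exist: take $h$ small, then $\omega$ large, then $\beta$ large. Define

$$
\theta(t)=\theta_i:=\frac\kappa8\,\beta^{\,i+1-N}\quad\text{for }t\in[t_i,t_{i+1}),\qquad \rho:=1-\frac{\kappa\theta_0}{4}.\tag{8}
$$

Write $[\Psi]^2=\sum_i|\Psi|_i^2$ and $\|\Psi\|_*^2=\sum_i\omega^{2i}|\Psi|_i^2$. Young's convolution inequality turns (4) and (5) into

$$
\|\Phi\Psi-\mathcal R\Psi\|_*\le A\|\Psi-\mathcal R\Psi\|_*,\qquad
\|\theta^{-1}(\mathcal R\Psi-\mathcal R\Psi')\|_*\le B\|\theta^{-1}(\Psi-\Psi')\|_*.\tag{9}
$$

The respective kernels are $\lambda\omega^{-n}$ for $n\ge0$ and $\frac\lambda{1-\lambda}(\Gamma\omega/\beta)^n$ for $n\ge1$.

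Our Lyapunov function is $V(\Psi)=\|\theta^{-1/2}(\Psi-\mathcal R\Psi)\|_*^2$. The next lemma allows a perturbation $\Xi$, for use in Section 3.3.

**Lemma 2 (One soft update).** If the parameters are admissible and $\Psi^+=\Psi+\theta(\Phi\Psi+\Xi-\Psi)$, then

$$V(\Psi^+)\le\rho V(\Psi)+\frac5\kappa\|\Xi\|_*^2.$$

*Proof.* Put $e=\Psi-\mathcal R\Psi$, $v=\Psi-\Phi\Psi-\Xi$ and $g=\theta^{-1}(\mathcal R\Psi^+-\mathcal R\Psi)$. Then $\Psi^+-\mathcal R\Psi^+=e-\theta(v+g)$. By (9), $\|g\|_*\le B\|v\|_*$ and

$$\|e-v\|_*^2\le(A\|e\|_*+\|\Xi\|_*)^2\le\Big(A^2+\frac\kappa4\Big)\|e\|_*^2+\frac5\kappa\|\Xi\|_*^2.$$

Expanding the square and using $\theta\le\kappa/8$ and $B\le1$, we get

$$
\begin{aligned}
V(\Psi^+)-V(\Psi)&=-2\langle e,v\rangle_*-2\langle e,g\rangle_*+\|\theta^{1/2}(v+g)\|_*^2\\
&\le\|e-v\|_*^2-\|e\|_*^2+2B\|e\|_*\|v\|_*-\Big(1-\frac\kappa2\Big)\|v\|_*^2.
\end{aligned}
$$

The last two terms sum to at most $\frac{B^2}{1-\kappa/2}\|e\|_*^2\le(B^2+\frac\kappa2)\|e\|_*^2$. Therefore

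$$V(\Psi^+)-V(\Psi)\le-\frac\kappa4\|e\|_*^2+\frac5\kappa\|\Xi\|_*^2.$$

It remains to note that $\|e\|_*^2\ge\theta_0V(\Psi)$. ∎

Let $X^k=X[\Psi^k]$ and $(\widehat Y^k,\widehat Z^k,\widehat S^k)=\Phi\Psi^k$. We measure the error by

$$
\mathcal E^k=[\Psi^k-\Psi^\star]^2+\mathbb E\Big[\sup_{t\le T}\big(|X^k_t-X^\star_t|^2+|\widehat Y^k_t-Y^\star_t|^2+|\widehat S^k_t-S^\star_t|^2\big)+\int_0^T|\widehat Z^k_t-Z^\star_t|^2dt\Big].
$$

**Theorem 3 (Whole-interval convergence).** Under Assumptions 1–2, system (1) has a unique solution. For admissible parameters and every $\Psi^0\in\mathbb H$, the iterates (3) satisfy

$$\mathcal E^k\le C_\star\,\rho^k\,\|\Psi^0-\Psi^\star\|_{\mathbb H}^2,\qquad C_\star=Ce^{CT}h^{-1}\kappa^{-2}\beta^{6N},$$

where $C$ depends only on $L$, $L_z$ and $L_{\mathcal S}$.

*Proof.* Let $e=\Psi-\mathcal R\Psi$. Apply (9) with $\Psi'=\Psi^\star$ and use $1-B\ge\kappa/2$:

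$$\frac\kappa2\|\theta^{-1}(\Psi-\Psi^\star)\|_*\le\|\theta^{-1}e\|_*\le2\|\theta^{-1}(\Psi-\Psi^\star)\|_*.$$

The weights $(\omega/\beta)^i$ of the seminorm $\theta_0\|\theta^{-1}\cdot\|_*$ lie in $[\beta^{-N},1]$. Also $\theta_0V(\Psi)=\sum_i(\omega^2/\beta)^i|e|_i^2$, with weights in $[\beta^{-N},\beta^N]$. Hence

$$\frac{\kappa^2}{4}\beta^{-3N}[\Psi-\Psi^\star]^2\le\theta_0V(\Psi)\le4\beta^{3N}[\Psi-\Psi^\star]^2.\tag{10}$$

Lemma 2 with $\Xi=0$ now gives

$$[\Psi^k-\Psi^\star]^2\le16\kappa^{-2}\beta^{6N}\rho^k[\Psi^0-\Psi^\star]^2.$$

We have $[\Psi]^2\le h^{-1}\|\Psi\|_{\mathbb H}^2$, and $[\Psi]$ dominates the $\mathbb H$-norm of the components on which the sweep depends. The standard stability estimate for Lipschitz SDEs, followed by (2) and by Doob's inequality and Itô's isometry in (iii), gives $\mathcal E^k\le Ce^{CT}[\Psi^k-\Psi^\star]^2$. This proves the bound.

Any solution gives a constant sequence of iterates, so it coincides with $(X^\star,\Psi^\star)$. ∎

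**Corollary 4 (Number of sweeps).** There are $C$ and $\gamma$, depending only on $L,L_z,L_{\mathcal S},L_0$, with the following property. For every $T\ge1$ there are admissible parameters such that, for all $\varepsilon\in(0,1/2]$,

$$k\ge Ce^{\gamma T}\log(1/\varepsilon)\quad\Longrightarrow\quad\mathcal E^k\le\varepsilon^2\|\Psi^0-\Psi^\star\|_{\mathbb H}^2.$$

For separable systems one may take any $\gamma>2\sqrt2\,L_yL_0$, with $C$ depending also on $\gamma$ and $L_y$.

*Proof.* Fix admissible $(h_0,\omega,\beta,\kappa)$. They remain admissible when $h_0$ is decreased. Take $N=\lceil T/h_0\rceil$, so that $h\in[h_0/2,h_0]$ and $\log C_\star=O(T)$. By Theorem 3, it suffices that

$$k\ge32\kappa^{-2}\beta^N\log(C_\star/\varepsilon^2).$$

In the separable case, choose $\gamma'\in(2\sqrt2L_yL_0,\gamma)$, and set $\omega=e^{\gamma'h/2}$ and $\beta=e^{\gamma'h}$. As $h\downarrow0$, both $A$ and $B$ tend to $2L_yL_0/\gamma'<1/\sqrt2$. A fixed $\kappa>0$ is therefore admissible for all $h$ below some $h_0$. Choose $N$ as before. Now $\beta^N=e^{\gamma'T}$, and the factor $O(T)$ is absorbed by $e^{(\gamma-\gamma')T}$. ∎

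These proofs use the coefficients only through Lipschitz bounds in $\mathbb L^2$. They therefore allow an additional $\mathcal W_2$-Lipschitz dependence on the conditional law of $(X_t,Y_t)$, or of $X_T$ in the case of $G$. This includes the equations of [CCD19].

The proofs also allow the first interval to be shorter than $h$. Thus Theorem 3 holds from every $(t,\zeta)$ with the same weights and constants. The next result is a converse.

**Proposition 5 (Necessity of a Lipschitz field).** Let Assumption 1 hold with $L_z=0$. Suppose that (1) has a solution $\Psi^{t,\zeta}$ from every $(t,\zeta)$. Suppose also that there are a weight $\theta$ with values in $[0,1]$ and an integer $K$ such that $K$ steps of (3) on $[t,T]$ always at least halve the $\mathbb H$-distance to $\Psi^{t,\zeta}$. Then Assumption 2 holds.

*Proof.* Halving implies uniqueness. Let $M_\zeta$ be the $K$-step map. By the stability estimates just used, it is Lipschitz in $(\zeta,\Psi)$, with a constant $C$ independent of $t$. Inserting $M_{\zeta'}\Psi^{t,\zeta}$ gives

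$$\|\Psi^{t,\zeta}-\Psi^{t,\zeta'}\|_{\mathbb H}\le C\|\zeta-\zeta'\|+\tfrac12\|\Psi^{t,\zeta}-\Psi^{t,\zeta'}\|_{\mathbb H}.$$

One more sweep shows that $\mathcal U_t(\zeta):=Y^{t,\zeta}_t$ is uniformly Lipschitz. Uniqueness gives $Y_u=\mathcal U_u(X_u)$. ∎

### 3.3. The inexact solver

Suppose that the $k$-th sweep returns $\Phi\Psi^k+\Xi^k$, and put $\varepsilon_k=\|\Xi^k\|_{\mathbb H}$. This is the combined simulation and training error of one sweep, at the input actually used.

**Theorem 6 (Whole-interval bound with solver errors).** Under the hypotheses of Theorem 3, the inexact iterates satisfy

$$\mathcal E^k\le C_\star\Big(\rho^k\|\Psi^0-\Psi^\star\|_{\mathbb H}^2+\sum_{j<k}\rho^{k-1-j}\varepsilon_j^2\Big).$$

In particular, $\limsup_k\mathcal E^k\le C_\star(1-\rho)^{-1}\limsup_k\varepsilon_k^2$.

*Proof.* Iterate Lemma 2 and multiply by $\theta_0$. Use $5\theta_0/\kappa\le1$ and $\|\Xi^j\|_*^2\le\beta^{2N}h^{-1}\varepsilon_j^2$. Then apply (10) and conclude as in Theorem 3. ∎

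### 3.4. Quantile interaction

Quantiles are not $\mathcal W_2$-Lipschitz. For them, the bound in [ASJ25, §3.4] contains an additive constant even for an exact solver, and it requires density and smallness conditions on all iterates. We remove these restrictions for the quantile version of the systemic-risk model [CFS15] used there:

$$
\begin{aligned}
dX_t&=[a_1(S_t-X_t)-Y_t]\,dt+\sigma\,dW_t+\sigma_0\,dW^0_t,\\
dY_t&=[a_1Y_t+a_2(S_t-X_t)]\,dt+Z_t\,d\mathbf W_t,\qquad Y_T=c(X_T-S_T).
\end{aligned}\tag{11}
$$

Here $a_1,a_2,c\ge0$, the initial state is Gaussian, and $S_t$ is the conditional $\alpha$-quantile of $X_t$, with $\alpha\in(0,1)$.

**Proposition 7 (No error floor).** For every $T$, system (11) has a solution and a choice of weights (8) such that

$$\mathbb E\sup_{t\le T}|X^k_t-X^\star_t|^2+\|\Psi^k-\Psi^\star\|_{\mathbb H}^2=O(\rho^{2k/3})$$

for every $\Psi^0\in\mathbb H$ whose component $S^0$ is $\mathcal F^0$-adapted.

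*Proof.* Write $\widetilde X_t=X_t-\mathbb E[X_t\mid\mathcal F^0_t]$, and similarly for other variables. The solution of $\dot P=2a_1P+P^2-a_2$ with $P_T=c$ stays in $[0,\max(c,\sqrt{a_2})]$. Let $\chi_t$ be the $\alpha$-quantile of the Gaussian process

$$d\widetilde X^\star_t=-(a_1+P_t)\widetilde X^\star_t\,dt+\sigma\,dW_t,\qquad\widetilde X^\star_0=\xi-\mathbb E\xi,$$

which is independent of $W^0$.

Consider the auxiliary model (11) with $S_t=\mathbb E[X_t\mid\mathcal F^0_t]+\chi_t$. After absorbing $\chi$ into the coefficients, it satisfies Assumption 1. By Itô's formula, it satisfies Assumption 2 with $\mathcal U_t(\zeta)=P_t\widetilde\zeta+y_t$, where $\dot y=a_1y+a_2\chi$ and $y_T=-c\chi_T$. Its solution has centered part $\widetilde X^\star$, so it also solves the quantile model. Choose weights admissible for the auxiliary model.

In a sweep of either model, $d\widetilde X=-(a_1\widetilde X+\widetilde Y)\,dt+\sigma\,dW$, and the centered part of $\widehat Y_t$ is

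$$\mathbb E\Big[c\widetilde X_T+\int_t^T(a_2\widetilde X_u-a_1\widetilde Y_u)\,du\ \Big|\ \mathcal G_t\Big].$$

The two iterations thus have the same centered parts. Theorem 3 gives $\sup_t\|\widetilde X^k_t-\widetilde X^\star_t\|=O(\rho^{k/2})$.

Let $\nu^\star$ be the law of $\widetilde X^\star_t$, and let $0<r\le r_0:=\min(\alpha,1-\alpha)/2$. For any $\nu\in\mathcal P_2(\mathbb R)$,

$$F_\nu^{-1}(\alpha)\le\frac1r\int_\alpha^{\alpha+r}F_\nu^{-1}\le F_{\nu^\star}^{-1}(\alpha+r)+r^{-1/2}\mathcal W_2(\nu,\nu^\star),$$

and a symmetric lower bound holds. As $\nu^\star$ is Gaussian with variance bounded in $t$,

$$|F_\nu^{-1}(\alpha)-\chi_t|\le Cr+r^{-1/2}\mathcal W_2(\nu,\nu^\star).$$

Take $\nu=\mathcal L(\widetilde X^k_t\mid\mathcal F^0_t)$ and $r=r_0\rho^{k/3}$. The two statistics of $X^k_t$ then differ by $O(\rho^{k/3})$ in $\mathbb L^2$, uniformly in $t$. The quantile iteration is therefore an inexact auxiliary iteration with $\varepsilon_k=O(\rho^{k/3})$, and Theorem 6 applies. ∎

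## 4. Lower Bounds

We now show that the exponential factor in Corollary 4 cannot be avoided by changing the method. It suffices to consider the subclass of (1) given by

$$\dot X=\mu(t,X,Y),\qquad\dot Y=-f(t,X,Y),\qquad X_0=v_0,\qquad Y_T=G(X_T),\tag{12}$$

where $X,Y\in\mathbb R^\ell$ and $v_0$ is a fixed unit vector. Suppose that the backward flow carries the graph of $G$, at every time, onto the graph of an $L_0$-Lipschitz function on $\mathbb R^\ell$. Then Assumption 2 holds, as one sees by solving pathwise with $Z=0$.

### 4.1. Algorithms and hidden directions

A *$(k,M)$-algorithm* works in $k$ rounds and then returns a vector. In each round it chooses $M$ points $(t,x,y)$, measurably in its random seed and the earlier answers. It receives the values of $\mu,f,G$ at these points, together with all derivatives that exist. All other computation is free, so the model allows Newton steps, backpropagation and arbitrary regression.

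Call $w\ne0$ *$\vartheta$-aligned* with a unit vector $v$ if $\langle w,v\rangle\ge\vartheta|w|$. If $w$ is fixed and $v$ is uniform on the unit sphere of a subspace of dimension at least $\ell/2$, this has probability at most $e^{-\ell\vartheta^2/4}$. This is the spherical cap bound [Bal97, Lemma 2.2].

**Lemma 8 (One direction per round).** Let $v_1,\dots,v_n$ be random unit vectors. Suppose that, given $v_0,\dots,v_{j-1}$, each $v_m$ with $m\ge j$ is uniform on the unit sphere of a subspace of dimension at least $\ell/2$.

Suppose also that each coefficient is a fixed function plus finitely many terms, and that each term has a *key* $m\in\{0,\dots,n\}$ such that:

- the term is determined by the vectors of index at most $m+1$;
- at every point of its closed support, $x$ or $y$ is $\vartheta$-aligned with $v_m$.

Let $k\le n$. Outside an event of probability $2Mn^2e^{-\ell\vartheta^2/4}$, the output of a $(k,M)$-algorithm equals a function of its seed and $v_0,\dots,v_k$.

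*Proof.* Run the algorithm with modified answers, retaining in round $j$ only the terms with key less than $j$. By induction, its queries in round $j$ depend only on the seed and $v_0,\dots,v_{j-1}$. Its output depends only on the seed and $v_0,\dots,v_k$.

By the cap bound and a union bound, outside an event of the stated probability, no query in any round $j$ is aligned with a $v_m$ with $m\ge j$. Every omitted term then vanishes near the queried points, so the modified and true runs coincide. ∎

### 4.2. The exponent and the accuracy

**Theorem 9 (Lower bound for separable systems).** Take $\mu=y$ and $f=-x$ in (12). For every $1$-Lipschitz $G$, Assumptions 1–2 hold with $L=L_y=L_0=1$.

Fix $T,k,M$, and let $\ell$ be sufficiently large. For every $(k,M)$-algorithm there is a $1$-Lipschitz $G$, with $G(0)=0$, for which the output $\widehat x$ satisfies

$$|\widehat x-X_T|>\tfrac12(\tanh T)^{k+1}$$

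with probability at least $9/10$. Consequently, achieving accuracy $\varepsilon$ with probability $1/2$ on this class in every dimension requires

$$k+1\ge\sinh(2T)\log\frac1{2\varepsilon}.$$

*Proof.* With $\tau=T-t$, solutions satisfy

$$X_t=\cosh\tau\,X_T-\sinh\tau\,G(X_T).$$

Since $\tanh\tau<1$, the map $X_T\mapsto X_t$ is bijective by the contraction principle. For two solutions, $|\Delta X|^2-|\Delta Y|^2$ is constant in time and nonnegative at $T$. Hence $L_0=1$.

Let $v_1,\dots,v_n$ be a uniformly random orthonormal family orthogonal to $v_0$, and let $\pi$ be the projection onto the closed unit ball. For $\eta>0$, set

$$G(x)=\sum_{i<n}\big(\langle\pi x,v_i\rangle-\eta\big)^+v_{i+1}.$$

This function is $1$-Lipschitz. Lemma 8 applies with $\vartheta=\eta$ when $\ell\ge2n$, the $i$-th term having key $i$.

Put $q=\tanh T$. The solution is $X_T=\sum_{i\le n}x_iv_i$, where

$$x_0=\sqrt{1-q^2},\qquad x_{i+1}=q(x_i-\eta)^+.$$

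Indeed, this vector has norm at most $1$ and satisfies $X_T=v_0/\cosh T+qG(X_T)$.

Let $w=\sum_{i>k}x_iv_i$. Its norm is deterministic, and it tends to $q^{k+1}$ as $\eta\downarrow0$ and then $n\to\infty$. Fix $n>k$ and $\eta$ so that $|w|-\eta>\frac12q^{k+1}$.

We may assume $|\widehat x|\le1$, since applying $\pi$ does not increase the error. Given $v_0,\dots,v_k$, the direction $w/|w|$ is uniform on the unit sphere of their orthogonal complement. By Lemma 8 and the cap bound, $\langle\widehat x,w/|w|\rangle\le\eta$ with probability at least $9/10$ when $\ell$ is large. On that event, $|\widehat x-X_T|\ge|w|-\eta$. Fubini's theorem gives a fixed $G$ with this failure probability.

The last assertion follows from $\log\coth T=2\operatorname{artanh}(e^{-2T})\le1/\sinh(2T)$. ∎

On this family, $\mu$ and $f$ are known, so one sweep costs one round. Corollary 4 and Theorem 9 therefore place the optimal exponent for separable systems with $L=L_0=1$ between $2$ and $2\sqrt2$. They also show that the factor $\log(1/\varepsilon)$ is optimal among dimension-free bounds.

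### 4.3. Dimension proportional to the horizon

The dimension in Theorem 9 is large compared with the number of rounds. That theorem therefore leaves room for a method whose cost is polynomial in $\ell$ and $T$. The next result excludes such a method.

**Theorem 10 (Exponential cost in dimension $O(T)$).** There are universal constants $L,L_0,C$ with the following property. Let $T\ge4$, $M\ge1$, $\ell\ge C(T+\log M)$ and $k<2^{\lfloor T/4\rfloor}$. For every $(k,M)$-algorithm there is a system (12), satisfying Assumptions 1–2 with constants $L,L_0$, for which $|Y_0|\le2$ and the output $\widehat y$ satisfies

$$\mathbb P\big(|\widehat y-Y_0|>1/4\big)\ge9/10.$$

The coefficients are $C^\infty$ in $(x,y)$, and their derivatives of each positive order are bounded in operator norm independently of $T$ and $\ell$.

The terminal function will return $v_{i+1}$ near $v_i$, along a hidden sequence of unit vectors. After $j$ stages of the backward flow, the decoupling field near $v_i$ will contain $v_{i+2^j}$. The coefficients that produce this doubling are switched on only at points already aligned with the highest-index vector they use.

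*Proof.* Let $J=\lfloor T/4\rfloor$ and $n=2^J$, and let $v_1,\dots,v_n$ be independent uniform unit vectors. Universal constants $\delta\le1/3$ and $\eta\le1/100$ will be chosen below. Call the vectors *separated* if $|\langle v_i,v_m\rangle|\le\eta$ for all $i\ne m$.

*Cut-offs.* Put $r=1/10$ and $\varrho=1/400$. Let $\alpha_b$ be a smooth radial function with values in $[0,1]$, equal to $1$ on $|x|\le b$ and to $0$ on $|x|\ge2b$. We use one fixed profile for all $b$ and $\ell$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $\eta$ and to $1$ above $2\eta$. Define the *gates*

$$g_m(x,y)=\alpha_3(y)\Big[1-\big(1-\psi(\langle x,v_m\rangle)\big)\big(1-\psi(\langle y,v_m\rangle)\big)\Big].$$

Thus $g_m=1$ whenever $|y|\le3$ and $\max(\langle x,v_m\rangle,\langle y,v_m\rangle)\ge2\eta$.

*Coefficients.* Set

$$G(x)=\sum_{i<n}\alpha_r(x-v_i)\,v_{i+1}.$$

We specify the vector field $(x',y')=(-\mu,f)$ in reversed time. It consists of stages $j=0,\dots,J-1$, each made of four phases of length $1$, and it vanishes afterwards.

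In stage $j$, the index $i$ runs over the multiples of $2^{j+1}$ in $[0,n)$. Write $i'=i+2^j$ and $i''=i+2^{j+1}$. Let $\varphi_i$ be a smooth function with values in $[0,1]$, equal to $1$ within distance $2\varrho$ of the segment $[v_i,v_{i'}]$ and to $0$ beyond distance $4\varrho$. A product of longitudinal and transversal cut-offs gives such a function with universal derivative bounds. With $\tau\in[0,1]$ denoting the time within a phase, the four fields are

$$
\begin{aligned}
&\text{1.}\quad x'=0,&&y'=\sum_i g_{i'}\,\varphi_i(x)\,v_{i'};\\
&\text{2.}\quad y'=0,&&x'=\sum_i g_{i'}\,\alpha_\varrho\big(x-v_{i'}-\tau(v_i-v_{i'})\big)\,(v_i-v_{i'});\\
&\text{3.}\quad y'=0,&&x'=\log(2r/\varrho)\sum_i\alpha_{2r}(x-v_i)\,(x-v_i);\\
&\text{4.}\quad x'=0,&&y'=\log(1/\delta)\Big(-y+\sum_i g_{i''}\,\alpha_r(x-v_i)\,v_{i''}\Big).
\end{aligned}
$$

*Choice of constants.* Suppose that the vectors are separated. Distinct segments in one stage are then at squared distance at least $1-4\eta$, and distinct vectors are at squared distance at least $2-2\eta$. The terms of each sum therefore have disjoint supports.

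Hence there is a universal $C_1\ge1$, independent of $\delta$ and $\eta$, which bounds the Lipschitz constants of:

- the functions $G$, $\sum_i\varphi_iv_{i'}$ and $\sum_i\alpha_r(\cdot-v_i)v_{i''}$;
- the inverse of the $x$-flow from the start of phase 2 to any time in phases 2–3, when the gates are replaced by $1$.

Set $\delta=1/(3C_1)$ and $\eta=\min(\delta/8,1/100)$. Disjointness of the supports now gives the universal constant $L$ and the stated derivative bounds.

*The decoupling field.* We claim that, after $j$ stages, the image of the graph of $G$ is the graph of a function $U$ on $\mathbb R^\ell$ with the following properties.

(a) $U$ is $2C_1$-Lipschitz.

(b) $U(x)=\sum_mc_m(x)v_m$, with $c_m\ge0$ and $\sum_mc_m\le2$.

(c) $c_{m+2^j}\ge1/2$ on the closed ball $B(v_m,r)$, for every multiple $m$ of $2^j$ in $[0,n)$.

These hold for $j=0$. Assume them for some $j<J$. We follow the graph under the fields with all gates replaced by $1$. Along these trajectories, we check that each gate equals $1$ wherever the cut-off multiplying it is nonzero. By uniqueness for ODEs, they are then trajectories of the actual fields. Throughout, $\sum_mc_m\le3$, so $|y|\le3$.

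Phase 1 adds $\tau\varphi_i$ to $c_{i'}$. Suppose that $\varphi_i(x)\ne0$. If $x\in B(v_i,r)$, then (c) gives $\langle y,v_{i'}\rangle\ge1/2-3\eta\ge2\eta$. Otherwise, $x$ is within $1/100$ of a point $(1-b)v_i+bv_{i'}$ with $2b\ge r-1/100$, and

$$\langle x,v_{i'}\rangle\ge0.045-\eta-0.01\ge2\eta.$$

So $g_{i'}=1$ in both cases. At the end of this phase, $U$ is $3C_1$-Lipschitz, and $c_{i'}\ge1$ on the tube of radius $2\varrho$ around $[v_i,v_{i'}]$.

Phase 2 moves only points in these tubes and leaves each tube invariant. The values of $y$ and of the $c_m$ are carried along. In the $i$-th tube, $\langle y,v_{i'}\rangle\ge1-3\eta$, so $g_{i'}=1$. The ball $B(v_{i'},\varrho)$ is translated onto $B(v_i,\varrho)$. By (c) with $m=i'$, it carries the bound $c_{i''}\ge1/2$.

Phase 3 dilates $B(v_i,\varrho)$ onto $B(v_i,2r)$. At its end, $\langle y,v_{i''}\rangle\ge1/2-3\eta\ge1/4$ on $B(v_i,2r)$. During phases 2 and 3, the graph is that of a $3C_1^2$-Lipschitz function.

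At time $\tau$ of phase 4, the current function $U$ has become

$$\delta^\tau U+(1-\delta^\tau)\sum_i\alpha_r(\cdot-v_i)\,v_{i''}.$$

On $B(v_i,2r)$ we have $\langle y,v_{i''}\rangle\ge\delta/4\ge2\eta$, so $g_{i''}=1$. At $\tau=1$:

- the Lipschitz constant is at most $3\delta C_1^2+C_1=2C_1$;
- the coefficients sum to at most $3\delta+1-\delta\le2$;
- $c_{i''}\ge1-\delta\ge1/2$ on $B(v_i,r)$.

This proves the claim. At all intermediate times the Lipschitz constant is at most $L_0:=3C_1^2$, so Assumption 2 holds. Taking $j=J$ and $m=0$ in (b)–(c) gives

$$|Y_0|\le2,\qquad\langle Y_0,v_n\rangle\ge\tfrac12-2\eta.\tag{13}$$

*The algorithm.* Assign key $i$ to the $i$-th term of $G$ and of phase 3. Assign key $i'$ in phases 1 and 2, and key $i''$ in phase 4. On the support of a gated term we have $|x|,|y|\le6$. Lemma 8 therefore applies with $\vartheta=\eta/6$, whether or not the vectors are separated.

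Since $k<n$, the function provided by Lemma 8 is independent of $v_n$. By the cap bound, outside an event of probability at most $5Mn^2e^{-\ell\vartheta^2/4}$, the vectors are separated and $\widehat y$ is not $\vartheta$-aligned with $v_n$. This probability is at most $1/10$ when $\ell\ge C(T+\log M)$.

By (13), every vector within $1/4$ of $Y_0$ is $\vartheta$-aligned with $v_n$. Fubini's theorem now gives a separated family on which the algorithm fails with probability at least $9/10$. ∎

## 5. Conclusion

For MV-FBSDEs with a Lipschitz decoupling field, $e^{\Theta(T)}\log(1/\varepsilon)$ sweeps are sufficient and, in the worst case, necessary. The upper bound has no boundary terms and is stable under solver errors. Exponential cost persists for smooth systems of dimension $O(T)$, even with randomization and access to derivatives.

Several questions remain open. We have not closed the gap between the exponents $2$ and $2\sqrt2$. The hard instances have no noise and their dimension grows with $T$, so the lower bounds do not address uniformly elliptic systems or a fixed dimension. Finally, Theorem 6 takes the errors $\varepsilon_k$ as given and does not estimate the cost of training networks to attain them.
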